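\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{How Closely Do Treatment Changes Identify Causal Effects\\
When the Fixed Effect Does Not Cancel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification based on treatment changes typically relies on a fixed effect that is additive in the treatment equation and therefore cancels. This paper studies the case in which it does not. Changes follow an unknown rule that is stable over time and depends on independent shocks, $d$ observed covariates, and a fixed effect of arbitrary dimension. The outcome is bounded, its equation is unrestricted, and it may feed back into later treatments through the covariates. Suppose that the changes of interest have probabilities that are bounded away from zero and $\beta$-smooth in the covariates, and that the covariates are uniformly recurrent on a cube. For every $\beta>0$, we construct weights from the $H$ periods after the outcome that recover population average effects, including dynamic ones, up to an error of order $H^{-\beta/d}$. Conversely, a panel of length $T$ that is distributed exactly like a randomized experiment without any effect is compatible with effects of either sign and of order $T^{-\beta/d}$. For a binary change in the first half of the panel, the minimax rate with $n$ units is thus $n^{-1/2}+T^{-\beta/d}$, and a sample mean attains it. We also bound the bias that can remain when treatment changes are unpredictable given the covariates.
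\end{abstract}

\section{Introduction}\label{intro}

Many panel studies regard the change in a treatment, such as a tax rate or a dose, as more plausibly exogenous than its level. \citet{Huber} spells out what this requires. In both of his structural models, a scalar fixed effect enters the treatment equation additively and is removed by differencing. If the remaining shocks follow a random walk (Model A), treatment changes identify heterogeneous and dynamic effects. If they need not (Model B), the change is an instrument for a static effect that is constant given covariates. \citet{ACL} examine related difficulties for first-difference regressions.

This leaves open the nonseparable model from which that analysis starts. Some states raise taxes more readily than others, and physicians differ in how they react to a poor test result. The fixed effect then governs the changes themselves, and differencing does not remove it. Since changes also respond to past outcomes, strict exogeneity fails as well. Such feedback can destroy point identification even in parametric fixed effects models, see \citet{BDG}.

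This paper determines how much can be learned in this situation if the rule generating the changes is \emph{stable over time}. The rule is unknown. It depends on independent shocks, on $d$ observed covariates, which may include lagged outcomes, and in an arbitrary way on a fixed effect of any dimension. The outcome is bounded, but its equation is unrestricted and may differ in every period. We further require overlap, smoothness of order $\beta$ of the rule in the covariates, and a recurrence condition on the observed covariates.

Our main result has two parts. First, we construct a weight from the $H$ periods that follow the outcome of interest. The weighted outcome has bounded variance, and its mean is within $O(H^{-\beta/d})$ of the mean potential outcome in the total population. Second, this order cannot be improved when $H$ is at least half of the panel length $T$. Even if the data are distributed exactly as in a randomized experiment, the identified set has a width of order $T^{-\beta/d}$. For a binary change in the first half of the panel and $n$ units, the minimax rate of estimation is
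\[
n^{-1/2}+T^{-\beta/d}.
\]
The fixed effect does not appear in this rate. Its second term is the rate at which a smooth function is recovered from $T$ \emph{noiseless} observations, see \citet{KK}, although the rule of any single unit can only be estimated at the regression rate $T^{-\beta/(2\beta+d)}$. For $\beta>d$, it is smaller than the usual $1/T$ bias of uncorrected parametric fixed effects estimators, see \citet{HN}.

These results also show what a diagnostic based on the treatment process, as recommended by \citet{Huber}, can establish. If the observed propensity score is a stable and smooth function of the last covariates, then under our assumptions selection on observables is correct up to $O(H^{-\beta/d})$, but not exactly in general. It is exactly correct if the covariate takes $m$ values, its own dynamics are stable with positive probabilities, and $2m$ changes are observed.

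Nonparametric panel methods commonly model the outcome equation, as in \citet{CFHN}, \citet{CDGHN}, and \citet{Zhang}. Among the approaches that instead restrict the treatment process, \citet{AM} and \citet{AI} use exchangeability or a sufficient statistic and exclude feedback. Closest to our setting, \citet{BY} allow for feedback, but use a parametric propensity score with a scalar unit intercept. Several authors avoid the estimation of individual probabilities or fixed effects, as we do. \citet{dPT} identify moments of individual treatment probabilities from conditionally independent choices, \citet{LW} bound effects by pooling observations with the same covariates, and \citet{BDPW} approximately invert a parametric panel likelihood. We are not aware of an earlier optimal rate for a nonparametric rule with continuous covariates, unrestricted fixed effects, and feedback.

Our construction borrows inverse sampling from \citet{Haldane}, sequentially chosen weights for adaptively collected data from \citet{DMST}, and a contraction argument from the analysis of the Kaczmarz method in \citet{SV}. The latter two concern linear problems. The new step is a recursion that targets the \emph{reciprocal} of the unit's unknown propensity score. It contracts in a norm that depends on the fixed effect, although the recursion itself does not use the fixed effect.

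Section~\ref{setup} sets out the model. Section~\ref{weights} constructs the weights, and Section~\ref{limits} proves the lower bounds. Section~\ref{diag} turns to diagnostics, and Section~\ref{conc} discusses limitations.

\section{Causal Framework and Estimands}\label{setup}

In each period $t=0,\dots,T$, a treatment $D_t\in\mathbb R$ is assigned, after which an outcome $Y_t\in[0,1]$ and covariates $X_t\in[0,1]^d$ are measured. Following \citet{Huber}, bars denote histories and $\nabla D_t=D_t-D_{t-1}$. For $t\ge1$, the structural model is
\begin{align}\label{model}
\nabla D_t&=\mathcal F_D(X_{t-1},U,W_t),\notag\\
(Y_t,X_t)&=\mathcal F_t(\bar D_t,\bar X_{t-1},\bar Y_{t-1},\bar V_t,U).
\end{align}
All functions are measurable and unknown. The fixed effect $U$ takes values in an arbitrary measurable space. The vector $X_t$ may contain rescaled current and lagged outcomes and treatment levels.

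\begin{assumption}[Stable rule]\label{A1}
Model~\eqref{model} holds with the same function $\mathcal F_D$ in every period. The shocks $W_1,\dots,W_T$ are i.i.d.\ and independent of $O=(U,\bar V_T,D_0,X_0,Y_0)$.
\end{assumption}

The joint distribution of $O$ is unrestricted. The first equation in~\eqref{model} covers time-homogeneous versions of Model A. It also covers an additive fixed effect with autoregressive shocks, for which $\nabla D_t=(\rho-1)(D_{t-1}-U)+W_t$. It does not cover the arbitrary serial dependence that Model B permits.

Let $\cH_t=\sigma(\bar D_t,\bar X_t,\bar Y_t)$ be the observed history and $\cG_t=\sigma(O,W_1,\dots,W_t)\supseteq\cH_t$ the full history. By Assumption~\ref{A1},
\begin{align}\label{latent}
\Pr(\nabla D_t\in B\mid\cG_{t-1})=\pi_U(B\mid X_{t-1}),
\quad\text{where }\pi_u(B\mid x)=\Pr\big(\mathcal F_D(x,u,W_1)\in B\big).
\end{align}

Fix a period $t\ge1$, a horizon $h\ge0$, and Borel sets $B_0,\dots,B_h$. Consider the intervention that, for $j=0,\dots,h$, draws $W_{t+j}$ from its distribution conditional on $\cG_{t+j-1}$ and on $\nabla D_{t+j}\in B_j$. Our estimand $\theta$ is the mean of $Y_{t+h}$ under this intervention. If each $B_j$ is a single value, $\theta$ is the mean potential outcome under that sequence of changes. In particular, $h=0$ and $B_0=\{a\}$ give $\theta=E[Y_t(D_{t-1}+a)]$, and differences of such means are the effects studied by \citet{Huber}. With continuous changes, $B_0$ may for instance be the set of all increases. Distributional effects are obtained by taking an indicator as the outcome.

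Relative to the observational law of $(O,W_1,\dots,W_{t+h})$, the law under the intervention has the product below as its density. Hence, as in \citet{RHB},
\begin{align}\label{ipw}
\theta=E\Big[Y_{t+h}\prod_{j=0}^h\frac{\one\{\nabla D_{t+j}\in B_j\}}{\pi_U(B_j\mid X_{t+j-1})}\Big].
\end{align}
This formula is infeasible, because the denominators depend on $U$.

We impose two further conditions. Let $\beta>0$, and let $q$ be the largest integer strictly below $\beta$. We write $\alpha$ for multi-indices, $|\alpha|$ for their order, and $\|\cdot\|$ for the maximum norm.

\begin{assumption}[Overlap and smoothness]\label{A2}
There are constants $\kappa\in(0,1]$ and $L>0$ such that, for every $u$ and $B\in\{B_0,\dots,B_h\}$, we have $\pi_u(B\mid\cdot)\ge\kappa$. Moreover, for every $s\in[0,1]^d$ there are coefficients $a_\alpha\in[-L,L]$ with
\[
\Big|\pi_u(B\mid x)-\pi_u(B\mid s)-\sum_{1\le|\alpha|\le q}a_\alpha(x-s)^\alpha\Big|\le L\|x-s\|^\beta
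\quad\text{for all }x\in[0,1]^d.
\]
\end{assumption}

\begin{assumption}[Recurrence]\label{A3}
There are an integer $\ell\ge1$ and a constant $c_0\in(0,1]$ such that, for every $\tau\ge\ell$, the conditional law of $X_\tau$ given $\cH_{\tau-\ell}$ is almost surely at least $c_0$ times Lebesgue measure on $[0,1]^d$.
\end{assumption}

Assumption~\ref{A2} is a H\"older condition in $x$ and requires no regularity in $u$. Assumption~\ref{A3} involves observed variables only. It requires neither stationarity nor a Markov property, and $\ell>1$ accommodates lags within $X_t$. Below, $C$ denotes finite constants that depend only on $(\beta,d,L,\kappa,c_0,\ell,h)$.

\section{Weights Based on Later Treatment Changes}\label{weights}

To use~\eqref{ipw}, we do not need an accurate estimate of any unit's propensity score. It suffices to have an observed variable whose conditional mean is close to the reciprocal of that score.

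\begin{example}[Waiting times]\label{wait}
Suppose that the rule involves no covariates and the panel never ends. Let $\Omega$ be the number of periods after $t$ until the next change in $B$. Given $\cG_t$, it is geometric with mean $1/\pi_U(B)$. Therefore $E[Y_t\one\{\nabla D_t\in B\}\Omega]=\theta$, whatever the outcome equation.
\end{example}

With continuous covariates, the unit need never return to the value at which its score is required. Local polynomial weights would correct for the distance. However, the weight given to one change would then depend on later covariates, which respond to that change through feedback. We therefore fix each weight before the corresponding change is drawn, and let later weights correct the imbalance left by earlier ones.

Fix a set $B\in\{B_0,\dots,B_h\}$, a starting period $t_0$, an $\cH_{t_0}$-measurable point $S\in[0,1]^d$, and a number of steps $N\ge1$. Put $\tau_i=t_0+i(\ell+1)$ and suppose that $\tau_N\le T$. For $i=1,\dots,N$, write
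\[
Z_i=X_{\tau_i-1}-S,\quad I_i=\one\{\nabla D_{\tau_i}\in B\},\quad
\pi_i=\pi_U(B\mid X_{\tau_i-1}),\quad \pi_0=\pi_U(B\mid S).
\]
We look for weights with $\sum_iw_iI_i\approx1$ and $\sum_iw_iZ_i^\alpha\approx0$ for $1\le|\alpha|\le q$. The first property makes $\sum_iw_i\pi_i$ close to one on average, and the second makes it close to $\pi_0\sum_iw_i$. The imbalances before step $i$ are
\[
M_{i,0}=1-\sum_{j<i}w_jI_j,\qquad M_{i,\alpha}=-\sum_{j<i}w_jZ_j^\alpha\quad(1\le|\alpha|\le q).
\]

Let $J$ be the number of monomials of degree at most $q$ in $d$ variables. Let $\lambda\in(0,1]$ be the smallest eigenvalue of their Gram matrix in $L^2([0,1]^d)$, and set
\[
\eta=\frac1{2(J+1)},\qquad c_1=\frac{\eta\lambda^2c_0\kappa}{4J},\qquad b=\frac{2\beta}{d}+2.
\]
Let $\bar r$ be the largest number in $(0,1/2]$ with $JL\bar r^{\min(\beta,1)}\le\kappa\sqrt{\lambda/128}$. We use bandwidths that widen as the remaining time runs out:
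\[
r_i=\Big(\frac{b}{c_1n_i}\Big)^{1/d},\qquad n_i=N-i+n_*,\qquad n_*=\Big\lceil\frac{b}{c_1\bar r^{\,d}}\Big\rceil.
\]
Thus $r_1\le\dots\le r_N\le\bar r$. Define the $J$-vectors
\[
R_i=\big(r_i^{-|\alpha|}M_{i,\alpha}\big)_{|\alpha|\le q},\qquad
\phi_i=\big(r_i^{-|\alpha|}Z_i^\alpha\big)_{|\alpha|\le q},
\]
and let $g_i=R_i'\phi_i$. With $|R_i|$ the Euclidean norm, the recursion and the resulting weight are
\begin{align}\label{rec}
w_i=\eta\,g_i\,\one\big\{\|Z_i\|\le r_i,\ g_i^2\ge\lambda|R_i|^2/2\big\},\qquad \Omega=\sum_{i=1}^Nw_i.
\end{align}
Note that $R_i$ is $\cH_{\tau_{i-1}}$-measurable and $w_i$ is $\cH_{\tau_i-1}$-measurable. For $\beta\le1$, $\Omega$ is a discounted count of returns to a neighborhood of $S$, much as in Example~\ref{wait}.

\begin{proposition}[Reciprocal of the latent propensity score]\label{P1}
Under Assumptions~\ref{A1}--\ref{A3}, there is $\nu>0$, depending only on $(\beta,d,\kappa)$, such that $E[|\Omega|^{2+\nu}\mid\cG_{t_0}]\le C$. Moreover, for every $\cG_{t_0}$-measurable $G$ with $|G|\le1$,
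\begin{align}\label{bias}
\big|E\big[G(\Omega-1/\pi_0)\mid\cH_{t_0}\big]\big|\le CN^{-\beta/d}.
\end{align}
\end{proposition}

\begin{proof}
For a $J$-vector $R$, put $Q(R)=R_0^2/\pi_0+\sum_{\alpha\ne0}R_\alpha^2$. Then
\begin{align}\label{equiv}
|R|^2\le Q(R)\le|R|^2/\kappa.
\end{align}
Let $\tilde\phi_i$ be $\phi_i$ with its constant entry replaced by $I_i$. Write $Q_i=Q(R_i)$ and $Q_i^+=Q(R_i-w_i\tilde\phi_i)$, and define $R_{N+1}$ using $r_{N+1}=r_N$. The vector $R_{i+1}$ arises from $R_i-w_i\tilde\phi_i$ by multiplying entry $\alpha$ by $(r_i/r_{i+1})^{|\alpha|}\le1$. Hence $Q_{i+1}\le Q_i^+$. Also, $Q_1=1/\pi_0\le1/\kappa$.

\emph{Step 1: each update reduces $Q$ on average.} Call step $i$ active if $w_i\ne0$. At such a step, $|\phi_i|^2\le J$ and $|R_i|\le|g_i|\sqrt{2/\lambda}$. Assumption~\ref{A2} gives $|\pi_i-\pi_0|\le JL\bar r^{\min(\beta,1)}$. Therefore $e_i=\pi_i/\pi_0-1$ satisfies
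\begin{align}\label{small}
|e_i|\le\sqrt{\lambda/32},
\end{align}
with a factor of two to spare, and so $|e_iR_{i,0}|\le|g_i|/4$. Expanding the squares and using~\eqref{latent}, we find at an active step that
\begin{align*}
E[Q_i^+-Q_i\mid\cG_{\tau_i-1}]
&=-2w_i(g_i+e_iR_{i,0})+w_i^2(|\phi_i|^2+e_i)\\
&\le-2\eta g_i^2+\tfrac12\eta g_i^2+\eta^2(J+1)g_i^2=-\eta g_i^2.
\end{align*}
At an inactive step, $Q_i^+=Q_i$. In both cases,
\begin{align}\label{drift}
E[Q_i^+\mid\cG_{\tau_i-1}]\le Q_i-w_i^2/\eta.
\end{align}

\emph{Step 2: the remaining weights are controlled by $Q$.} At an active step, $w_i^2/\eta\ge\eta\lambda\kappa Q_i/2$ by~\eqref{rec} and~\eqref{equiv}. Moreover, $|R_i-w_i\tilde\phi_i|\le(1+\eta J)|R_i|\le\frac32|R_i|$, so that $Q_i^+\le3Q_i/\kappa$. Choose $\nu>0$ so small that
\[
\varrho=(1-\eta\lambda\kappa/2)(3/\kappa)^{\nu/2}<1.
\]
Then $E[(Q_i^+)^{1+\nu/2}\mid\cG_{\tau_i-1}]\le\varrho\,Q_i^{1+\nu/2}$ at active steps.

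Fix $j$, and let $i_1<i_2<\cdots$ be the active steps from $j$ onwards, with $i_k=\infty$ if there are fewer than $k$. The event $\{i_k=i\}$ belongs to $\cG_{\tau_i-1}$, and $Q$ does not increase between active steps. By induction on $k$,
\[
E\big[Q_{i_k}^{1+\nu/2}\one\{i_k<\infty\}\mid\cG_{\tau_j-1}\big]\le\varrho^{k-1}Q_j^{1+\nu/2}.
\]
Since $|w_i|\le\eta\sqrt J|R_i|\le\sqrt{Q_i}$, Minkowski's inequality yields
\begin{align}\label{tail}
E\Big[\Big(\sum_{i\ge j}|w_i|\Big)^{2+\nu}\,\Big|\,\cG_{\tau_j-1}\Big]^{1/(2+\nu)}\le C\sqrt{Q_j}.
\end{align}
Taking $j=1$ proves the moment bound.

\emph{Step 3: updates are frequent.} Since $r_i\le1/2$, the set $\{z:\|z\|\le1,\ S+r_iz\in[0,1]^d\}$ contains a unit cube with a vertex at the origin. Reflecting coordinates only changes the signs of monomials. On this cube, the polynomial $P(z)=\sum_\alpha R_{i,\alpha}z^\alpha$ therefore satisfies $\int P^2\ge\lambda|R_i|^2$ and $P^2\le J|R_i|^2$. It follows that $P^2\ge\lambda|R_i|^2/2$ on a subset of volume at least $\lambda/(2J)$. Because $\tau_i-1-\ell=\tau_{i-1}$, Assumption~\ref{A3} gives
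\[
E[w_i^2\mid\cH_{\tau_{i-1}}]\ge\eta^2\,\frac{\lambda|R_i|^2}{2}\cdot c_0r_i^d\,\frac{\lambda}{2J}.
\]
Let $v_i=E[Q_i\mid\cH_{t_0}]$. Together with~\eqref{equiv} and~\eqref{drift}, the last display implies
\[
v_{i+1}\le(1-c_1r_i^d)v_i=(1-b/n_i)v_i\le(n_{i+1}/n_i)^bv_i,
\]
where the last step is Bernoulli's inequality. Consequently,
\begin{align}\label{decay}
v_i\le\kappa^{-1}(n_i/n_1)^b,\qquad i=1,\dots,N+1.
\end{align}

\emph{Step 4: the bias.} By the definition of $M_{N+1,0}$,
\begin{align}\label{decomp}
\pi_0\Omega-1=\sum_iw_i(\pi_i-I_i)-M_{N+1,0}-\sum_iw_i(\pi_i-\pi_0).
\end{align}
Multiply by $G/\pi_0$ and take expectations given $\cH_{t_0}$. The first sum contributes zero by~\eqref{latent}, since $Gw_i/\pi_0$ is bounded and $\cG_{\tau_i-1}$-measurable. By Assumption~\ref{A2} at $s=S$, the other two terms of~\eqref{decomp} are bounded in absolute value by
\[
|M_{N+1,0}|+L\sum_{\alpha\ne0}|M_{N+1,\alpha}|+L\sum_ir_i^\beta|w_i|
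\le C\sqrt{Q_{N+1}}+L\sum_ir_i^\beta|w_i|.
\]
As $n_{N+1}<n_*$ and $n_1\ge N$, inequality~\eqref{decay} gives $E[\sqrt{Q_{N+1}}\mid\cH_{t_0}]\le CN^{-\beta/d}$.

For the remaining sum, let group $k=0,1,\dots$ consist of the steps with $2^{-k-1}<n_i/n_1\le2^{-k}$. Within this group, $r_i^\beta\le C(2^k/N)^{\beta/d}$. Apply~\eqref{tail} and~\eqref{decay} at the first step of the group. This shows that the sum of $|w_i|$ over the group has conditional mean at most $C2^{-kb/2}=C2^{-k(\beta/d+1)}$. Group $k$ thus contributes at most $C2^{-k}N^{-\beta/d}$. Summing over $k$ and using $|G|/\pi_0\le1/\kappa$ proves~\eqref{bias}.
\end{proof}

We now replace the denominators in~\eqref{ipw}. Let $H=T-t-h$ be the number of periods after the outcome, and put $N=\lfloor H/((h+1)(\ell+1))\rfloor$. For $j=0,\dots,h$, let $\Omega_j$ be the weight~\eqref{rec} with $B=B_j$, $S=X_{t+j-1}$, and $t_0=t+h+jN(\ell+1)$. These weights use consecutive blocks of periods. Define the observed variable
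\[
\Psi=Y_{t+h}\prod_{j=0}^h\one\{\nabla D_{t+j}\in B_j\}\,\Omega_j,
\]
and let $\hat\theta$ be its mean in an i.i.d.\ sample of $n$ units.

\begin{theorem}[Identification and estimation under a stable rule]\label{T1}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $H\ge(h+1)(\ell+1)$. Then
\[
|E[\Psi]-\theta|\le CH^{-\beta/d}\qquad\text{and}\qquad E|\Psi|^{2+\nu}\le C.
\]
Consequently:
\begin{enumerate}
\item[(i)] Among the models that satisfy the assumptions with the given constants and have the same observed law, the values of $\theta$ differ by at most $CH^{-\beta/d}$.
\item[(ii)] $E[(\hat\theta-\theta)^2]^{1/2}\le C(n^{-1/2}+H^{-\beta/d})$.
\item[(iii)] Consider a sequence of models with fixed constants along which $n\to\infty$, $\sqrt nH^{-\beta/d}\to0$, and $\mathrm{Var}(\Psi)$ is bounded away from zero. Then $\sqrt n(\hat\theta-\theta)$, divided by the sample standard deviation of $\Psi$, is asymptotically standard normal.
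\end{enumerate}
\end{theorem}

\begin{proof}
Starting from~\eqref{ipw}, replace the reciprocal scores by $\Omega_0,\Omega_1,\dots$, one at a time. Replacement $j$ changes the expectation by
\[
E\Big[\Omega_0\cdots\Omega_{j-1}\,G\,\Big(\Omega_j-\frac1{\pi_U(B_j\mid X_{t+j-1})}\Big)\Big],
\]
where $G$ is $\cG_{t+h}$-measurable and $|G|\le\kappa^{-h}$. The product $\Omega_0\cdots\Omega_{j-1}$ is a function of the observed history at the start of block $j$. By~\eqref{bias}, the change is at most $CN^{-\beta/d}E|\Omega_0\cdots\Omega_{j-1}|$ in absolute value. Iterating the conditional moment bound of Proposition~\ref{P1} gives $E|\Omega_0\cdots\Omega_j|^{2+\nu}\le C$ for every $j$. Since $N\ge H/(2(h+1)(\ell+1))$, both displayed claims follow. Parts (i) and (ii) are immediate. Part (iii) follows from Lyapunov's central limit theorem and the law of large numbers for uniformly integrable arrays, applied to $\Psi$ and $\Psi^2$.
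\end{proof}

The same conclusions hold for treatment effects, by taking differences of two such variables. They also tolerate a small amount of time-varying confounding. Suppose that the rule may depend on the period and on all of $\cG_{\tau-1}$, but that $\Pr(\nabla D_\tau\in B_j\mid\cG_{\tau-1})$ stays within $\zeta\le\kappa\sqrt{\lambda/128}$ of functions $\pi_U(B_j\mid X_{\tau-1})$ satisfying Assumption~\ref{A2}. With $\pi_i$ denoting the true probability for $i\ge1$, inequality~\eqref{small} still holds, and the bound in Step 4 gains the term $\zeta\sum_i|w_i|$. The reciprocals in~\eqref{ipw} change by at most $2\zeta/\kappa^2$. The bias is therefore at most $C(H^{-\beta/d}+\zeta)$.

\section{Limits to Identification and Estimation}\label{limits}

One might hope to do better with many units. In a large population, some units return arbitrarily close to their earlier covariate value, and one could try to learn from them alone. We now show that this fails, because feedback can make such units unrepresentative without leaving any trace in the data.

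Fix the constants of Assumptions~\ref{A2} and~\ref{A3}, with $\kappa<1/2$. Let $\mathcal M$ be the class of models with $\nabla D_\tau\in\{0,1\}$ that satisfy Assumptions~\ref{A1}--\ref{A3} for the sets $\{0\}$ and $\{1\}$. The effect of interest is
\[
\Delta_t=E[Y_t(D_{t-1}+1)-Y_t(D_{t-1})].
\]
Let $P_0$ be the observed law of a randomized experiment without any effect. Under $P_0$, we have $D_0=Y_0=0$, all covariates are uniform on $[0,1]^d$, all changes and later outcomes are Bernoulli$(1/2)$, and these variables are mutually independent.

\begin{theorem}[Undetectable confounding and the minimax rate]\label{T2}
There is $c>0$, depending only on $(\beta,d,L,\kappa)$, such that the following holds.
\begin{enumerate}
\item[(i)] For all $1\le t\le T$, every number in $[-cT^{-\beta/d},cT^{-\beta/d}]$ equals $\Delta_t$ in some model in $\mathcal M$ with observed law $P_0$.
\item[(ii)] For all $n\ge1$, $T\ge2(\ell+1)$, and $1\le t\le T/2$,
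\[
c\,\big(n^{-1/2}+T^{-\beta/d}\big)\le\inf_{\hat\Delta}\sup_{\mathcal M}E\big[(\hat\Delta-\Delta_t)^2\big]^{1/2}\le C\big(n^{-1/2}+T^{-\beta/d}\big),
\]
where the infimum is over all estimators based on the observed histories of $n$ i.i.d.\ units.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{The rule.} Draw $X_0,\dots,X_{t-1}$ independently and uniformly, together with an independent fair sign $\xi\in\{-1,1\}$. Let $U=(X_0,\dots,X_{t-1},\xi)$ and $D_0=Y_0=0$. Put $r=\frac12(4T)^{-1/d}$ and $\mathcal N=\{x\in[0,1]^d:\|x-X_{t-1}\|<r\}$. The volume $v$ of $\mathcal N$ is at most $1/(4T)$. Fix an infinitely differentiable function $\psi:\mathbb R^d\to[0,1]$ with support in $(-1,1)^d$ and $\psi(0)=1$. Set
\[
\delta=\epsilon r^\beta\,\one\{X_0,\dots,X_{t-2}\notin\mathcal N\},\qquad
\pi_U(\{1\}\mid x)=\frac12+\xi\delta\,\psi\Big(\frac{x-X_{t-1}}r\Big).
\]
Since $q<\beta\le q+1$, the Taylor remainder of $\psi$ of order $q$ is bounded on $\mathbb R^d$ by a constant times the $\beta$-th power of the distance. By rescaling, Assumption~\ref{A2} holds for some $\epsilon\in(0,1/40]$ that depends only on $(\beta,d,L,\kappa)$. A union bound gives $\Pr(\delta>0)\ge3/4$.

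\emph{The outcome.} Let $Y_\tau$ be an independent fair coin for all $\tau\ge1$ with $\tau\ne t$. Before period $t$, the rule gives probability $1/2$ for every $U$. The observed history up to period $t-1$ therefore follows $P_0$ and is independent of $\xi$. It also determines $\mathcal N$ and $\delta$. Write $A=2\nabla D_t-1$, and for a fixed $\sigma\in[-1,1]$ let $Y_t$ be Bernoulli with success probability
\[
\frac12+\frac{\sigma(2A\delta-\xi)}{10}.
\]
Then $\Delta_t=\frac25\sigma E[\delta]$. Given $\cH_{t-1}$, the sign $A$ is fair and $E[\xi\mid\cH_{t-1},A]=2A\delta$. Hence $Y_t$ is a fair coin given $(\cH_{t-1},A)$. For $\tau\ge t$, write $\mu_\tau=E[\xi\mid\cH_{\tau-1},D_\tau,Y_\tau]$. Bayes' rule gives
\[
\mu_t=2A\delta-\sigma(2Y_t-1)(1-4\delta^2)/5,\qquad\text{so that }|\mu_t|\le1/4.
\]

\emph{The feedback.} Successively for $\tau=t,\dots,T$, draw $X_\tau$ from the density that equals
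\[
\frac1{1+\xi\mu_\tau}\ \text{ on }\mathcal N
\qquad\text{and}\qquad
\frac{1-v/(1+\xi\mu_\tau)}{1-v}\ \text{ on }[0,1]^d\setminus\mathcal N.
\]
As $\mu_\tau$ is a function of the observed past, this is an equation of the form~\eqref{model}. As long as $|\mu_\tau|\le1/2$, the density lies in $[2/3,2]$. Multiplying it by the conditional probability $(1+\xi\mu_\tau)/2$ of the sign gives $1/2$ on $\mathcal N$ and $(1-v+\xi\mu_\tau)/(2(1-v))$ elsewhere. Summing over $\xi$ shows that $X_\tau$ is uniform given the observed past. Moreover,
\[
E[\xi\mid\cH_\tau]=\frac{\mu_\tau}{1-v}\,\one\{X_\tau\notin\mathcal N\}.
\]
Thus the conditional mean of $\xi$ vanishes wherever the rule depends on $\xi$, and $\nabla D_{\tau+1}$ is a fair coin given $\cH_\tau$. If $X_\tau\in\mathcal N$, then $|\mu_{\tau+1}|\le2\delta\le1/4$. Otherwise $\mu_{\tau+1}=\mu_\tau/(1-v)$. By induction, $|\mu_\tau|\le\frac14(1-v)^{-T}\le\frac13$, so the construction is well defined.

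The observed law is $P_0$, which satisfies Assumption~\ref{A3}. Since $E[\delta]\ge\frac34\epsilon r^\beta$, varying $\sigma$ proves (i).

(ii) The upper bound follows from Theorem~\ref{T1} with $h=0$ and $H\ge T/2$. Part (i) provides two observationally equivalent models with effects $\pm cT^{-\beta/d}$, so the minimax error is at least $cT^{-\beta/d}$.

Next, compare the unconfounded model generating $P_0$ with the model that differs from it only in that $\Pr(Y_t=1\mid\nabla D_t=1)=1/2+e$, where $e=1/(4\sqrt n)$. Their effects differ by $e$. The $\chi^2$ divergence for one unit is $2e^2$, so the Kullback--Leibler divergence for the sample is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator therefore errs by at least $e/2$ with probability at least $3/8$ in one of the two models. Combining the two lower bounds and reducing $c$ completes the proof.
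\end{proof}

For $t\le T/2$, Theorems~\ref{T1}(i) and~\ref{T2}(i) show that the identified set at $P_0$ has a width of exact order $T^{-\beta/d}$. The construction does not rely on degenerate covariates in the follow-up periods, as their densities given $U$ and the past lie between $2/3$ and $2$. For $t=1$, the fixed effect consists of just the initial covariate and one sign.

\section{Diagnostics Based on the Treatment Process}\label{diag}

\citet{Huber} recommends checking whether the treatment behaves like a random walk. The nonparametric counterpart in model~\eqref{model} is that changes are unpredictable given the last covariates. That is, for one probability kernel $p$ and all Borel sets $B$,
\begin{align}\label{unpred}
\Pr(\nabla D_\tau\in B\mid\cH_{\tau-1})=p(B\mid X_{\tau-1}),\qquad\tau=1,\dots,T.
\end{align}
A researcher who accepts~\eqref{unpred} would use the selection-on-observables estimand $\theta_{\mathrm{obs}}$, defined by replacing $\pi_U$ with $p$ in~\eqref{ipw}. The next result bounds the error that can remain.

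\begin{proposition}[Bias under unpredictable changes]\label{P2}
Let the conditions of Theorem~\ref{T1} and~\eqref{unpred} hold. Suppose that the functions $p(B_j\mid\cdot)$ also satisfy the bounds in Assumption~\ref{A2}. Then $|\theta_{\mathrm{obs}}-\theta|\le CH^{-\beta/d}$.
\end{proposition}

\begin{proof}
Consider a second model with constant $U$ and the same law of $(D_0,X_0,Y_0)$. Using independent uniform shocks, draw $\nabla D_\tau$ from $p(\cdot\mid X_{\tau-1})$, and draw $(Y_\tau,X_\tau)$ from its observed conditional law given $(\cH_{\tau-1},D_\tau)$. By~\eqref{unpred}, this model has the same observed law as the true one. It satisfies Assumptions~\ref{A1}--\ref{A3}, and its estimand is $\theta_{\mathrm{obs}}$ by~\eqref{ipw}. Theorem~\ref{T1}(i) now gives the claim.
\end{proof}

Since $P_0$ satisfies~\eqref{unpred}, this order is sharp for $h=0$ and $t\le T/2$. No test, including any overidentification test, distinguishes the confounded models of Theorem~\ref{T2}(i) from an experiment.

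The diagnostic becomes conclusive if the covariate is discrete and its dynamics are stable as well. That fixed heterogeneity tends to create dependence on the history is classical, see \citet{Heckman}. \citet{OPT} and \citet{BBU} test for homogeneity in dynamic games. In the following result, the covariate process may retain an arbitrary fixed effect of its own, and Assumptions~\ref{A2} and~\ref{A3} are not needed.

\begin{proposition}[Exact verification with discrete, stable feedback]\label{P3}
Let Assumption~\ref{A1} hold with $X_\tau=\mathcal F_X(X_{\tau-1},\nabla D_\tau,U,V_\tau)\in\{1,\dots,m\}$, where $V_1,\dots,V_T$ are i.i.d.\ and independent of $(U,D_0,X_0,Y_0)$. Suppose that, given $U$, all initial and transition probabilities of $X$ are positive. If $T\ge2m$, then~\eqref{unpred} holds if and only if $\pi_U=p$ almost surely. In that case, $\nabla D_t$ is independent of $Y_t(D_{t-1}+a)$ given $\bar X_{t-1}$, for every $a$ and every outcome equation.
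\end{proposition}

\begin{proof}
If $\pi_U=p$, then~\eqref{latent} implies both~\eqref{unpred} and the last claim, because $Y_t(D_{t-1}+a)$ is $\cG_{t-1}$-measurable.

Conversely, assume~\eqref{unpred}. Fix a state $s$ and a set $B$, and put $f_u=\pi_u(B\mid s)-p(B\mid s)$ and $\varepsilon_\tau=\one\{\nabla D_\tau\in B\}-p(B\mid s)$. Let $K_u$ be the transition matrix of $X$ given $U=u$. Form the matrix $\Lambda_u$ from $I-K_u$ by replacing row $s$ with the entries
\[
z_u(x)=E[\varepsilon_\tau\one\{X_\tau=x\}\mid X_{\tau-1}=s,U=u].
\]
Row $s$ of $\Lambda_u$ sums to $f_u$, and all other rows sum to zero. Adding all other columns to column $s$ shows that $\det\Lambda_u=f_u\gamma_u$, where $\gamma_u$ is the determinant of $I-K_u$ without row and column $s$. The corresponding submatrix of $K_u$ has row sums below one, so $\gamma_u>0$.

Expand $\det\Lambda_u$ by the Leibniz formula and multiply out. Up to sign, each term is a product of edge weights over a family of vertex-disjoint directed cycles, one of which passes through $s$. The edge leaving $s$, which we call marked, has weight $z_u$, and all other edges have weight $K_u$. Fix a path $\Gamma$ that visits each state once and ends at $s$. Let $\omega_u>0$ be the probability, given $U=u$, that $(X_0,\dots,X_{m-1})=\Gamma$.

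Inserting the cycles of one term into $\Gamma$ gives a walk with $j\le2m-1$ steps that ends at $s$. Let $Z$ be the indicator that $(X_0,\dots,X_j)$ follows this walk, multiplied by $\varepsilon_\tau$ at the marked step. Then $E[Z\mid U]$ is $\omega_U$ times the product of the edge weights of that term. By~\eqref{unpred} and~\eqref{latent}, $0=E[Z\varepsilon_{j+1}]=E[Zf_U]$. Summing over the terms with their signs gives $E[\omega_U\gamma_Uf_U^2]=0$. Hence $f_U=0$ almost surely. Letting $s$ range over all states and $B$ over the half-lines with rational endpoints gives $\pi_U=p$.
\end{proof}

\section{Conclusion}\label{conc}

A fixed effect need not cancel for treatment changes to be informative about causal effects. If the rule that generates the changes is stable, a unit's later changes reveal enough about its propensity score to reweight its earlier outcomes. Under overlap, smoothness, and recurrence of the covariates, the remaining error is of order $H^{-\beta/d}$, for any bounded outcome equation and a fixed effect of any dimension. When the follow-up covers at least half of the panel, no method has a smaller order of error in the worst case.

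The results have limits. They exclude sizable period-specific shifts in the rule and covariates with a unit root. They concern sets of changes that have positive probability, and so do not cover a single value of a continuously distributed change. The weights use the constants in Assumptions~\ref{A2} and~\ref{A3}, and the constants in our bounds are conservative. We have not studied performance in finite samples. The optimal rate for outcomes near the end of the panel, where few later changes are available, remains open.

\begin{thebibliography}{99}

\bibitem[Altonji and Matzkin(2005)]{AM}
Altonji, J.~G., \& Matzkin, R.~L. (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica}, 73, 1053--1102.

\bibitem[Arga\~naraz et~al.(2026)]{ACL}
Arga\~naraz, F., de Chaisemartin, C., \& Lei, Z. (2026). Randomly assigned first-differences? arXiv:2411.03208.

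\bibitem[Arkhangelsky and Imbens(2022)]{AI}
Arkhangelsky, D., \& Imbens, G.~W. (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal}, 25, 649--674.

\bibitem[Beyhum et~al.(2026)]{BDPW}
Beyhum, J., Dhaene, G., Pakel, C., \& Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

\bibitem[Blackwell and Yamauchi(2021)]{BY}
Blackwell, M., \& Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

\bibitem[Bonhomme et~al.(2023)]{BDG}
Bonhomme, S., Dano, K., \& Graham, B.~S. (2023). Identification in a binary choice panel data model with a predetermined covariate. \emph{SERIEs}, 14, 315--351.

\bibitem[Bugni et~al.(2020)]{BBU}
Bugni, F.~A., Bunting, J., \& Ura, T. (2020). Testing homogeneity in dynamic discrete games in finite samples. arXiv:2010.02297.

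\bibitem[Chernozhukov et~al.(2026)]{CDGHN}
Chernozhukov, V., Deaner, B., Gao, Y., Hausman, J., \& Newey, W.~K. (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

\bibitem[Chernozhukov et~al.(2013)]{CFHN}
Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., \& Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81, 535--580.

\bibitem[de~Paula and Tamer(2026)]{dPT}
de Paula, \'A., \& Tamer, E. (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

\bibitem[Deshpande et~al.(2018)]{DMST}
Deshpande, Y., Mackey, L., Syrgkanis, V., \& Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proceedings of the 35th International Conference on Machine Learning}.

\bibitem[Hahn and Newey(2004)]{HN}
Hahn, J., \& Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica}, 72, 1295--1319.

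\bibitem[Haldane(1945)]{Haldane}
Haldane, J.~B.~S. (1945). On a method of estimating frequencies. \emph{Biometrika}, 33, 222--225.

\bibitem[Heckman(1981)]{Heckman}
Heckman, J.~J. (1981). Heterogeneity and state dependence. In S.~Rosen (Ed.), \emph{Studies in Labor Markets}. University of Chicago Press.

\bibitem[Huber(2026)]{Huber}
Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234.

\bibitem[Kohler and Krzy\.zak(2013)]{KK}
Kohler, M., \& Krzy\.zak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. \emph{Statistics \& Probability Letters}, 83, 1871--1879.

\bibitem[Lee and Weidner(2021)]{LW}
Lee, S., \& Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

\bibitem[Otsu et~al.(2016)]{OPT}
Otsu, T., Pesendorfer, M., \& Takahashi, Y. (2016). Pooling data across markets in dynamic Markov games. \emph{Quantitative Economics}, 7, 523--559.

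\bibitem[Robins et~al.(2000)]{RHB}
Robins, J.~M., Hern\'an, M.~A., \& Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11, 550--560.

\bibitem[Strohmer and Vershynin(2009)]{SV}
Strohmer, T., \& Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15, 262--278.

\bibitem[Zhang(2026)]{Zhang}
Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

\end{thebibliography}
\end{document}
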